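\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mJ}{\mathcal{J}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Expansions of the Value Function Associated with a Stabilization Problem with an Uncontrollable Zero Eigenvalue}
\author{Claude}
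\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An infinite-horizon problem with quadratic cost is studied for a class of control-affine systems that contains bilinear parabolic equations and smooth finite-dimensional systems. The linearization is not stabilizable: it has one uncontrollable mode $z$ with eigenvalue zero, and it is stabilizable on the hyperplane $z=0$. The expansion of the value function at the origin, from the side $z>0$, is governed by an explicit function of the frequency. If frequency zero strictly dominates, the value function has one-sided Taylor expansions of all orders, and polynomial feedback laws are optimal to any prescribed order. If the function has a positive, unique and nondegenerate maximum at a nonzero frequency, the expansion contains a term of order $z^{5/3}$. Up to scaling, this term is the value of a Schr\"odinger--Poisson problem that does not depend on the system, and optimal trajectories are asymptotically wave packets. Both results hold in regions tangent to the hyperplane. The exponent $5/3$ is shown to occur for a bilinear heat equation.
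\end{abstract}

{\em Keywords:} Value function, critical case, Al'brekht's method, Riccati equation, generalized Lyapunov equations, averaging.

{\em AMS Classification:} 49J20, 49N35, 93C80, 93D15.

\section{Introduction}

The subject of this article is the behavior, near the steady state $0$, of the value function
\begin{align}
&\mV(y_0)=\inf \mJ(y,u),\qquad \mJ(y,u)=\int_0^\infty \ell(y,u)\dd t,\qquad \ell(y,u)=\frac12\|y\|^2+\frac\alpha2|u|^2, \label{eq:P}\\
&\text{where: }\quad \dot y=Ay+F(y)+\sum_{i=1}^m\big(B_i+N_iy+G_i(y)\big)u_i,\qquad y(0)=y_0. \label{eq:state}
\end{align}
Here $\alpha>0$, $A$ is a parabolic operator in a Gelfand triple $V\subset Y\subset V^*$, the operators $N_i$ may be unbounded, and the smooth maps $F$ and $G_i$ vanish to second order at $0$. Precise assumptions are given in Section~\ref{sec:prelim}. For $m=1$ and $F=G_1=0$, this is the bilinear problem of Breiten, Kunisch and Pfeiffer \cite{BKP}. For $V=Y=\R^n$, \eqref{eq:state} is an arbitrary smooth control-affine system with an equilibrium at the origin.

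In \cite{BKP}, a Taylor expansion of $\mV$ is computed from one Riccati equation and a sequence of generalized Lyapunov equations, and nearly optimal polynomial feedback laws are derived from it. The method goes back to Al'brekht \cite{Alb} and Lukes \cite{Luk}. It needs a stabilizable linearization, both for the Riccati equation and for the unique solvability of the Lyapunov equations. Our goal is to find what replaces the expansion in the first critical case of stabilization theory, that of one uncontrollable zero eigenvalue.

We assume that there is a unit vector $\varphi$ with $A^*\varphi=0$ and $\la\varphi,B_i\ra=0$ for all $i$, and that the linearization is stabilizable on $\varphi^\perp$. The coordinate $z=\la\varphi,y\ra$ is then moved by the nonlinear terms only:
\begin{equation}\label{eq:q}
\dot z=-q(y,u)+\text{higher order terms},\qquad q(y,u)=-\frac12\la\varphi,D^2F(0)(y,y)\ra-\sum_{i=1}^m u_i\la\varphi,N_iy\ra .
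\end{equation}
We consider initial states with $z>0$; the other side is obtained by changing the sign of $\varphi$. Extend $q$ and $\ell$ to Hermitian forms and define the \emph{efficiency function}
\begin{equation}\label{eq:eta}
\eta(\omega)=\max\Big\{\frac{q(y,u)}{\ell(y,u)}\ :\ i\omega y=Ay+\sum_{j=1}^m B_ju_j,\ (y,u)\neq0\Big\},\qquad\omega\in\R .
\end{equation}
It measures the decrease of $z$ per unit of cost in a small motion of frequency $\omega$. When $\sup\eta>0$, we set $p=1/\sup\eta$. Apart from ties and degenerate maxima, there are then two cases.

\emph{The stationary case: $\eta(0)>\sup_{\omega\ne0}\eta(\omega)$.} Al'brekht's method survives in a one-sided form. We construct homogeneous polynomials $P_j$ of degree $j$ such that, for every $k\ge2$,
\begin{equation}\label{eq:introS}
\mV(y)=pz+P_2(y)+\dots+P_k(y)+O(\|y\|^{k+1})\qquad\text{as }y\to0,\ z\ge\Lambda\|y\|^2,
\end{equation}
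where $\Lambda$ is a constant. The Lyapunov equations are now singular, and the coefficient of $z^j$ in $P_j$ is determined by the solvability condition for $P_{j+1}$. In the same region, the feedback law derived from \eqref{eq:introS} is optimal up to $O(\|y\|^{2k-1})$.

\emph{The oscillatory case: $\eta$ has a positive maximum, which is attained only at $\pm\omega_*\neq0$ and is simple and nondegenerate.} For every $R>0$, we prove that
\begin{equation}\label{eq:introO}
\mV(y)=pz+\frac12\la\Pi y,y\ra+\mu^{1/3}\kappa^{2/3}z^{5/3}\,\mU\Big(\Big(\frac\mu\kappa\Big)^{1/6}\frac{|\zeta(y)|}{z^{2/3}}\Big)+o(z^{5/3})\qquad\text{as }z\downarrow0,\ \|y\|\le Rz^{2/3}.
\end{equation}
Here $\mu=(1/\eta)''(\omega_*)$. The operator $\Pi$, the constant $\kappa>0$ and the complex linear functional $\zeta$ come from a Riccati equation whose closed loop has the eigenvalues $0$ and $\pm i\omega_*$. The function $\mU$ is positive and is the same for all systems:
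\begin{equation}\label{eq:U}
\mU(\sigma)=\min_{|a(0)|=\sigma}\mE(a),\qquad \mE(a)=\frac12\int_0^\infty\big(|a'|^2+Z_a^2\big)\dd\tau,\qquad Z_a(\tau)=1-\int_0^\tau|a|^2 .
\end{equation}
Along every ray entering the half-space $z>0$, this gives
\[
\mV(y)=pz+\mu^{1/3}\kappa^{2/3}\,\mU(0)\,z^{5/3}+o(z^{5/3}),
\]
so that $\mV$ has no one-sided Taylor expansion of order two. To leading order, optimal trajectories oscillate with frequency $\omega_*$ and amplitude of order $z^{2/3}$ during a time of order $z^{-1/3}$, and their envelope is the minimizer in \eqref{eq:U}. For each $\varepsilon>0$, we give a sampled feedback law which is optimal up to $\varepsilon z^{5/3}$ for small initial states in the region of \eqref{eq:introO}.

We now discuss earlier work. Smoothness of $\mV$ and sharper estimates for the bilinear problem were obtained in \cite{BKP2}. Other infinite-dimensional systems and large-scale computations are treated in \cite{BKP3,Kre,CK}. These works concern stabilizable linearizations. In critical cases, smooth stabilizing laws are classically designed by center manifold reduction \cite{Aey,BS,HKK}, and a minimax criterion is optimized over smooth laws in \cite{GZ}. It is also well known that oscillations can move a lost direction through quadratic terms \cite{Bro}. Coron and Rivas \cite{CR} build time-varying stabilizing laws on such terms. Beauchard and Marbach \cite{BM} study small-time null controllability of heat equations whose constant mode is lost. They analyze the quadratic term in frequency, and obtain both obstructions and examples with controls of size $|z|^{1/2}$. Comparing steady and periodic operation through a function like \eqref{eq:eta} is the idea of the $\pi$-test in periodic control \cite{BFG}. These ideas suggest the term $pz$. The contribution of the present article is the expansion beyond that term. To our knowledge, \eqref{eq:introS} and \eqref{eq:introO} are new in finite dimension as well.

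The proofs use the verification argument and the integral formula for Lyapunov equations of \cite{BKP}, the frequency theorem \cite{LY,LW}, and averaging. Problem \eqref{eq:U} with $\sigma=0$ is known in physics as the Schr\"odinger--Poisson model of an electron inversion layer \cite{AFS}.

Section~\ref{sec:prelim} contains the assumptions and some standard estimates. The Riccati equation is solved in Section~\ref{sec:ric}. The main results are Theorem~\ref{thm:S} in Section~\ref{sec:S}, for the stationary case, and Theorem~\ref{thm:O} in Section~\ref{sec:O}, for the oscillatory case. Section~\ref{sec:heat} gives an example of each.

\section{Analytical preliminaries}\label{sec:prelim}

\subsection{State equation}

The spaces $V\subset Y\subset V^*$ are real Hilbert spaces, and $\|\cdot\|$ is the norm of $Y$. The bracket $\la\cdot,\cdot\ra$ denotes the inner product of $Y$ and the duality between $V$ and $V^*$. Like the dot product of $\R^m$, it is extended \emph{bilinearly} to complex vectors. For a real quadratic form $c$ and a complex vector $w$, we put $c(w)=c(\re w)+c(\im w)$. The following assumptions hold throughout.
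\begin{itemize}
\item[(A1)] The embedding $V\subset Y$ is dense and compact, $A\in\mL(V,V^*)$, and $-\la Ay,y\ra\ge\nu\|y\|_V^2-\lambda\|y\|^2$ on $V$ for some $\nu>0$ and $\lambda\in\R$.
\item[(A2)] $B_i\in Y$ and $N_i\in\mL(V,Y)\cap\mL(Y,V^*)$. The maps $F,G_i\in C^\infty(Y,Y)$ and their first derivatives vanish at $0$.
\item[(A3)] With $Bu=\sum_iB_iu_i$, there is a unit vector $\varphi\in\mD(A^*)$ such that $A^*\varphi=0$ and $B^*\varphi=0$. There is $K\in\mL(Y,\R^m)$ such that the restriction $A_K$ of $A+BK$ to the invariant subspace $X=\varphi^\perp$ is exponentially stable.
\end{itemize}
By (A1), $A$ generates an analytic semigroup on $Y$ and has a compact resolvent, and $\mD(A)$ and $\mD(A^*)$ are dense in $V$. We write
\[
z=z(y)=\la\varphi,y\ra,\qquad g(y)u=\sum_i\big(B_i+N_iy+G_i(y)\big)u_i,\qquad f(y,u)=F(y)+g(y)u-Bu,
\]
so that \eqref{eq:state} reads $\dot y=Ay+Bu+f(y,u)$. The form $q$ of \eqref{eq:q} is bounded on $Y\times\R^m$. There is $\delta_0>0$ such that for $\|y\|\le\delta_0$,
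\begin{equation}\label{eq:f}
\begin{gathered}
\|f(y,u)\|_{V^*}\le C\|y\|(\|y\|+|u|),\qquad \|f(y,u)\|\le C\|y\|_V(\|y\|+|u|),\\
|\la\varphi,f(y,u)\ra+q(y,u)|\le C\|y\|^2(\|y\|+|u|).
\end{gathered}
\end{equation}
Let $W(0,t)=L^2(0,t;V)\cap H^1(0,t;V^*)$. A \emph{trajectory} on $[0,t_1)$, $t_1\le\infty$, is a solution $(y,u)$ of \eqref{eq:state} which lies in $W(0,t)\times L^2(0,t;\R^m)$ for all $t<t_1$. The infimum in \eqref{eq:P} is over all trajectories on $[0,\infty)$. Along a trajectory, $\dot z=\la\varphi,f(y,u)\ra$. Norms such as $\|y\|_{L^2(V)}$ are taken over $(0,t_1)$.

The next four lemmas are of a standard nature and are proved in the Appendix.

\begin{lemma}\label{lem:apriori}
If $\varepsilon^2=\|y_0\|^2+\int_0^{t_1}\ell(y,u)\dd t$ is small enough, then a trajectory on $[0,t_1)$ satisfies
\[
\|y\|_{L^\infty(Y)}+\|y\|_{L^2(V)}\le C\varepsilon,\qquad\|f(y,u)\|_{L^1(Y)}+\|f(y,u)\|_{L^2(V^*)}\le C\varepsilon^2,
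\]
with constants independent of $t_1$. If $t_1=\infty$, then $y(t)\to0$ in $Y$.
\end{lemma}

\begin{lemma}\label{lem:stable}
Let $\tilde A=A+B\tilde K$ with $\tilde K\in\mL(Y,\R^m)$, and let $Q$ be a spectral projection of $\tilde A$ such that $e^{t\tilde A}Q$ decays exponentially. There is a quadratic form $n$, equivalent to $\|\cdot\|^2$, such that every solution $x=Qx\in W(0,t)$ of $\dot x=\tilde Ax+h$ satisfies
\[
\frac{\dd}{\dd t}n(x)\le-\|x\|_V^2+C\|h\|_{V^*}^2 .
\]
In particular, $\|x(t)\|\le C(e^{-ct}\|x(0)\|+\|h\|_{L^2(V^*)})$ with $c>0$, and $\|x\|_{L^2(V)}\le C(\|x(0)\|+\|h\|_{L^2(V^*)})$.
\end{lemma}

A homogeneous polynomial of degree $k\ge2$ on $V$ is called \emph{admissible} if it equals $\mathcal R(y,\dots,y)$ for a multilinear form with $|\mathcal R(y_1,\dots,y_k)|\le C\|y_1\|_V\|y_2\|_V\prod_{j\ge3}\|y_j\|$.

\begin{lemma}\label{lem:chain}
Let $P$ be a continuous polynomial on $Y$ such that $DP(y)Ay$ coincides on $\mD(A)$ with a finite sum of admissible polynomials, and use this sum to define $DP(y)Ay$ on $V$. Along any trajectory, $P(y)$ is locally absolutely continuous, with derivative $DP(y)Ay+DP(y)(Bu+f(y,u))$.
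\end{lemma}

\begin{lemma}\label{lem:local}
Let $\bu(y)=\tilde Ky+\tilde\bu(y)$, where $\tilde K\in\mL(Y,\R^m)$, $\tilde\bu(0)=0$, and
\[
|\tilde\bu(y_2)-\tilde\bu(y_1)|\le C\big(\delta\|y_2-y_1\|_V+(\|y_1\|_V+\|y_2\|_V)\|y_2-y_1\|\big)
\]
for small $\delta$ and $y_1,y_2\in V$ with $\|y_1\|,\|y_2\|\le\delta$. If $\varepsilon=\|y_0\|+\|v\|_{L^2(0,1)}$ is small, then \eqref{eq:state} with $u=\bu(y)+v$ has a unique solution in a small ball of $W(0,1)$, and its norm is at most $C\varepsilon$.
\end{lemma}

Closed-loop trajectories are obtained by concatenating these solutions. They exist as long as the state remains small.

\subsection{The efficiency function}

Let $E_\omega$ be the complex space of pairs $(y,u)$ with $y\in\mD(A)$ and $i\omega y=Ay+Bu$, and let $E^X_\omega$ be its subspace where $z=0$. Then $E_\omega=E_\omega^X$ for $\omega\ne0$. The space $E_\omega^X$ is parametrized by $d=u-Ky\in\C^m$, through $y=(i\omega-A_K)^{-1}Bd$. Hence the maximum $\eta_X(\omega)$ of $q/\ell$ on $E_\omega^X\setminus\{0\}$ is the largest eigenvalue of a Hermitian pencil of size $m$ which is analytic in $\omega$. It is even and continuous. It tends to $0$ at infinity, because the resolvent does and $q(0,u)=0$.

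The space $E_0$ has dimension $m+1$. Indeed, if $y_1\in\mD(A)$ and $z(y_1)=1$, then $y=y_1-A_K^{-1}(A+BK)y_1$ satisfies $z(y)=1$ and $(y,Ky)\in E_0$. Thus $\eta=\eta_X$ on $\R\setminus\{0\}$, while $\eta(0)\ge\eta_X(0)$, and this inequality may be strict. Our two cases are the following.
\begin{itemize}
\item[(S)] $\eta(0)>\sup_{\omega\ne0}\eta(\omega)$.
\item[(O)] The function $\eta$ has a positive maximum, attained only at $\pm\omega_*$ with $\omega_*>0$. The maximizer of $q/\ell$ in $E_{\omega_*}$ is unique up to a scalar factor, and $\eta''(\omega_*)<0$.
\end{itemize}
In (O), uniqueness of the maximizer is automatic for $m=1$. It implies that $\eta$, and a suitably normalized maximizer, are analytic near $\omega_*$. In both cases $\sup\eta>0$, and we set
\[
p=1/\sup\eta,\qquad \ell_p=\ell-pq .
\]
In both cases $p\,\eta_X(0)<1$, so that $\ell_p$ is positive definite on $E_0^X$.

\section{Derivation of a Riccati equation}\label{sec:ric}

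If $\mV(y)=pz+\frac12\la\Pi y,y\ra+\dots$ is inserted in the Hamilton--Jacobi--Bellman equation, the linear term changes the running cost $\ell$ into the indefinite form $\ell_p$. We solve the corresponding Riccati equation. For $\Pi=\Pi^*\in\mL(Y)$, set
\[
K_\Pi y=-\frac1\alpha\big(\la\Pi y,B_i\ra+p\la\varphi,N_iy\ra\big)_{i=1}^m,\qquad A_\Pi=A+BK_\Pi .
\]

\begin{proposition}\label{prop:ric}
Assume {\rm(S)} or {\rm(O)}. Let $(\psi,u_\psi)$ minimize $\ell_p$ among the real elements of $E_0$ with $z=1$, and let $\kappa=2\ell_p(\psi,u_\psi)$. There is $\Pi=\Pi^*\in\mL(Y)$ with $\la\Pi\psi,\psi\ra=0$ and $A_\Pi\psi=0$ such that
\begin{equation}\label{eq:ric}
\ell_p(y,u)+\la\Pi y,Ay+Bu\ra=\frac\alpha2|u-K_\Pi y|^2+\frac\kappa2z^2\qquad\text{on }\mD(A)\times\R^m .
\end{equation}
In case {\rm(S)}, $\kappa=0$, $\beta:=q(\psi,K_\Pi\psi)>0$, and $A_\Pi$ is exponentially stable on $X$. In case {\rm(O)}, $\kappa>0$, the numbers $\pm i\omega_*$ are algebraically simple eigenvalues of $A_\Pi|_X$, and $A_\Pi$ is exponentially stable on the complementary spectral subspace of $X$.
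\end{proposition}

\begin{proof}
\emph{Step 1: the equation on $X$.} We use the frequency theorem \cite{LY,LW} for the stabilizable pair $(A|_X,B)$, in the following form. Let $c$ be a bounded quadratic form on $X\times\R^m$ with $c(0,u)=\frac\alpha2|u|^2$. Assume that there is $\varepsilon>0$ with $c\ge\varepsilon\ell$ on all spaces $E_\omega^X$. Then there are $P=P^*\in\mL(X)$ and $\tilde K\in\mL(X,\R^m)$ such that $A+B\tilde K$ is exponentially stable on $X$ and
\begin{equation}\label{eq:kyp}
c(x,u)+\la Px,Ax+Bu\ra=\frac\alpha2|u-\tilde Kx|^2\qquad\text{for }x\in\mD(A)\cap X,\ u\in\R^m.
\end{equation}
Moreover, $\frac12\la Px_0,x_0\ra$ is the minimum of $\int_0^\infty c(x,u)\dd t$ over the square integrable solutions of $\dot x=Ax+Bu$, $x(0)=x_0$.

In case (S), this applies to $c=\ell_p$. In case (O), it applies to $c=\ell-p'q$ for $0<p'<p$, and gives operators $P_{p'}$ and $\tilde K_{p'}$. To pass to the limit, we need a lower bound for $P_{p'}$. By (O),
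\begin{equation}\label{eq:symbol}
\ell_p(y,u)\ge(1-p\eta_X(\omega))\,\ell(y,u)\ge c_0\frac{(\omega^2-\omega_*^2)^2}{(1+\omega^2)^2}\,|u-Ky|^2\qquad\text{on }E_\omega^X,
\end{equation}
with $c_0>0$. Let $w=(x,u)$ be a square integrable solution and let $d=u-Kx$, so that $\dot x=A_Kx+Bd$. Split $w=w^0+w^d$ into the responses to $x_0$ and to $d$. Let $\tilde d\in L^2(0,\infty)$ be the image of $d$ under the causal filter with transfer function $(\xi^2+\omega_*^2)/(\xi+1)^2$. By Plancherel's formula and \eqref{eq:symbol}, $\int_0^\infty\ell_p(w^d)\dd t\ge c_0\|\tilde d\|_{L^2}^2$. The inverse filter is the identity plus a causal convolution with a bounded kernel. Therefore
\[
\|w^d\|_{L^2(0,t)}\le C\|d\|_{L^2(0,t)}\le C(1+t)\|\tilde d\|_{L^2}.
\]
Since $w^0$ decays exponentially, the cross term between $w^0$ and $w^d$ is bounded by $C\|x_0\|\|\tilde d\|_{L^2}$. It follows that $\int_0^\infty\ell_p(w)\dd t\ge-C\|x_0\|^2$.

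The form $\ell/p'-q$ decreases to $\ell_p/p$ as $p'\uparrow p$. Thus $P_{p'}/p'$ is nonincreasing and bounded below, and $P_{p'}$ converges strongly to some $P$. Differentiating \eqref{eq:kyp} in $u$ shows that $\tilde K_{p'}x$ has the components $-\frac1\alpha(\la x,P_{p'}B_i\ra+p'\la\varphi,N_ix\ra)$. So $\tilde K_{p'}$ converges in norm to some $\tilde K$, and \eqref{eq:kyp} holds with $c=\ell_p$. The operator $A+B\tilde K$ has no eigenvalue with positive real part on $X$, since isolated eigenvalues move continuously under bounded perturbations.

\emph{Step 2: extension to $Y$.} Denote by $\ell_p(\cdot\,;\cdot)$ the symmetric bilinear form of $\ell_p$. By minimality, $\ell_p(\psi,u_\psi;\cdot)$ vanishes on $E_0^X$. For $x\in\mD(A)\cap X$ and $h=Ax+Bu$, the pair $(x,u)-(A_K^{-1}h,KA_K^{-1}h)$ lies in $E_0^X$. Hence there is $\gamma\in X$ with
\[
2\ell_p(\psi,u_\psi;x,u)=-\la\gamma,Ax+Bu\ra\qquad\text{for all }x\in\mD(A)\cap X,\ u\in\R^m.
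\]
For $y=x+z\psi$ with $x\in X$, define $\Pi$ by $\la\Pi y,y\ra=\la Px,x\ra+2z\la\gamma,x\ra$. If $u=\tilde u+zu_\psi$, then $Ay+Bu=Ax+B\tilde u\in X$, and the left-hand side of \eqref{eq:ric} equals
\[
\ell_p(x,\tilde u)+\la Px,Ax+B\tilde u\ra+\frac\kappa2z^2=\frac\alpha2|u-\tilde Kx-zu_\psi|^2+\frac\kappa2z^2 .
\]
Differentiating in $u$ gives $K_\Pi y=\tilde Kx+zu_\psi$. This proves \eqref{eq:ric} and $A_\Pi\psi=0$.

In case (S), $\ell_p$ is nonnegative on $E_0$ and vanishes at a real vector outside $E_0^X$. Thus $\kappa=0$ and $\beta=\ell(\psi,u_\psi)/p>0$. In case (O), $\ell_p$ is positive definite on $E_0$, so $\kappa>0$.

\emph{Step 3: imaginary eigenvalues in case {\rm(O)}.} Applying \eqref{eq:ric} to real and imaginary parts, we get
\begin{equation}\label{eq:onE}
\ell_p(y,u)=\frac\alpha2|u-K_\Pi y|^2\qquad\text{on }E_\omega^X .
\end{equation}
The eigenvectors of $A_\Pi|_X$ for $i\omega$ therefore correspond to the zeros of $\ell_p$ in $E_\omega^X$. They exist only for $\omega=\pm\omega_*$, and each eigenspace is a line. Suppose that $A_\Pi y_*=i\omega_*y_*\neq0$ and $(A_\Pi-i\omega_*)y_1=y_*$ with $y_1\in X$. For $\omega=\omega_*+\delta$, put $y=y_*+i\delta y_1$ and $y_2=\delta^2(i\omega-A_K)^{-1}y_1$. Since $(i\omega-A_\Pi)y=-\delta^2y_1$, the pair $(y+y_2,K_\Pi y+Ky_2)$ lies in $E_\omega^X$. It has a nonzero limit as $\delta\to0$, and $\ell_p=O(\delta^4)$ on it by \eqref{eq:onE}. This contradicts \eqref{eq:symbol}. The last assertion follows, since the semigroup is analytic and the spectrum is discrete.
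\end{proof}

We set
\[
\mW(y)=pz+\frac12\la\Pi y,y\ra,\qquad v=u-K_\Pi y .
\]
By \eqref{eq:ric} and Lemma~\ref{lem:chain}, every trajectory satisfies
\begin{equation}\label{eq:verif}
\ell(y,u)+\frac{\dd}{\dd t}\mW(y)=\frac\alpha2|v|^2+\frac\kappa2z^2+r(y,u),\qquad r=\la\Pi y,f\ra+p\big(\la\varphi,f\ra+q\big).
\end{equation}
By \eqref{eq:f}, $|r(y,u)|\le C\|y\|\|y\|_V(\|y\|+|u|)$ for $\|y\|\le\delta_0$.

\begin{remark}
Suppose instead that $\eta\le0$ everywhere. The frequency theorem and Step 2 then apply to $\ell-pq$ for every $p>0$, with $\kappa>0$. By \eqref{eq:verif} and Lemma~\ref{lem:apriori}, $\mJ\ge pz(y_0)-C_p\|y_0\|^2-C_p(\|y_0\|^2+\mJ)^{3/2}$ when $\|y_0\|^2+\mJ$ is small. Hence $\mV(y)/z\to\infty$ as $z\downarrow0$ with $\|y\|^2=o(z)$. So the condition $\sup\eta>0$ is necessary for \eqref{eq:introS} and for \eqref{eq:introO}.
\end{remark}

\section{Polynomial approximation in the stationary case}\label{sec:S}

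We assume (S) in this section and write $y=z\psi+x$ with $x\in X$. Then $e^{tA_\Pi}y=z\psi+e^{tA_\Pi}x$.

\subsection{Singular generalized Lyapunov equations}

\begin{lemma}\label{lem:lyap}
Let $S$ be an admissible polynomial of degree $k$. The equation
\begin{equation}\label{eq:lyap}
DP(y)A_\Pi y=-S(y),\qquad y\in\mD(A),
\end{equation}
has a solution among the continuous homogeneous polynomials of degree $k$ on $Y$ if and only if $S(\psi)=0$. The solution is unique up to a multiple of $z^k$.
\end{lemma}

\begin{proof}
Necessity follows by taking $y=\psi$. If $S(\psi)=0$, set $P(y)=\int_0^\infty S(z\psi+e^{tA_\Pi}x)\dd t$ and expand the integrand by multilinearity. Every nonzero term contains the argument $e^{tA_\Pi}x$ at least once, and at most two arguments are measured in $V$. By Lemma~\ref{lem:stable}, the norm of $e^{tA_\Pi}x$ in $L^2(j,j+1;V)\cap L^\infty(j,j+1;Y)$ is at most $Ce^{-cj}\|x\|$. Thus $P$ comes from a bounded multilinear form on $Y$. For $y\in\mD(A)$, differentiating $P(e^{tA_\Pi}y)=\int_t^\infty S(e^{t'A_\Pi}y)\dd t'$ at $t=0$ gives \eqref{eq:lyap}. A solution of the homogeneous equation is constant along $e^{tA_\Pi}y$, so it equals $P(\psi)z^k$.
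\end{proof}

For a continuous polynomial $\Phi$ on $Y$ and $y\in\mD(A)$, define
\[
\bu_\Phi(y)=-\frac1\alpha g(y)^*D\Phi(y),\qquad \mH[\Phi](y)=D\Phi(y)(Ay+F(y))+\frac12\|y\|^2-\frac\alpha2|\bu_\Phi(y)|^2 .
\]
The Hamilton--Jacobi--Bellman equation is $\mH[\Phi]=0$. Let $\mH_j[\Phi]$ be the part of degree $j$ of $\mH[\Phi]$, obtained by inserting the Taylor expansions of $F$ and $G_i$.

\begin{proposition}\label{prop:formal}
There is a unique sequence $(P_j)_{j\ge2}$ of continuous homogeneous polynomials on $Y$, with $P_j$ of degree $j$ and $P_2-\frac12\la\Pi y,y\ra\in\R z^2$, such that $\mV_k=pz+P_2+\dots+P_k$ satisfies $\mH_j[\mV_k]=0$ for all $k\ge2$ and $j\le k$.
\end{proposition}

\begin{proof}
Let $\Phi$ be $\mW$ plus a multiple of $z^2$ plus terms of degree at least three. Since $B^*\varphi=0$, the expansion of $\bu_\Phi$ starts with $K_\Pi y$. Using $A^*\varphi=0$, and minimizing \eqref{eq:ric} in $u$, we find $\mH_j[\Phi]=0$ for $j\le2$. For any polynomial $P$,
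\[
\mH[\Phi+P]-\mH[\Phi]=DP(y)\big(Ay+B\bu_\Phi+f(y,\bu_\Phi)\big)-\frac1{2\alpha}|g(y)^*DP(y)|^2 .
\]
Let $k\ge3$. In each of the following two situations, the last term has degree at least $2k-2>k$, and $\mH_j$ is unchanged for $j<k$.
\begin{itemize}
\item[(a)] If $P$ is homogeneous of degree $k$, then $DP(y)A_\Pi y$ is added to $\mH_k$.
\item[(b)] If $P=cz^{k-1}$, then $-(k-1)cz^{k-2}q(y,K_\Pi y)$ is added to $\mH_k$. At $y=\psi$, this equals $-(k-1)c\beta$.
\end{itemize}
Assume that $P_2,\dots,P_{k-1}$ have been found with $\mH_j[\mV_{k-1}]=0$ for $j<k$, the last one up to a multiple of $z^{k-1}$. The polynomial $S=\mH_k[\mV_{k-1}]$ does not involve $A$, and each of its terms contains at most two operators $N_i$. So it is admissible. By (a), $P_k$ has to solve \eqref{eq:lyap}. By (b) and $\beta>0$, exactly one choice of the free multiple gives $S(\psi)=0$. Lemma~\ref{lem:lyap} then determines $P_k$ up to a multiple of $z^k$.
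\end{proof}

Write $\bu_k=\bu_{\mV_k}$ and $r_k=\mH[\mV_k]$. The law $\bu_k$ is polynomial when the $G_i$ are; for the general case, see Remark~\ref{rem:poly}. By \eqref{eq:ric} and \eqref{eq:lyap}, Lemma~\ref{lem:chain} applies to $\mV_k$. The terms of $r_k$ of degree at most $k$ cancel, and they include all terms containing $A$. Completing the square, we obtain along any trajectory with small $\|y\|$
\begin{equation}\label{eq:verifk}
\ell(y,u)+\frac{\dd}{\dd t}\mV_k(y)=\frac\alpha2|u-\bu_k(y)|^2+r_k(y),\qquad|r_k(y)|\le C_k\|y\|^{k-1}\|y\|_V^2 .
\end{equation}

\subsection{Well-posedness of the closed-loop system}

\begin{proposition}\label{prop:loopS}
There is $\Lambda>0$ with the following property. For each $k\ge2$, if $y_0$ is small enough and $z(y_0)\ge\Lambda\|y_0\|^2$, then the feedback law $\bu_k$ generates a trajectory on $[0,\infty)$, and
\[
\|y\|_{L^\infty(Y)}\le C_k\|y_0\|,\qquad\|y\|_{L^2(V)}^2+\mJ(y,u)\le C_k\,z(y_0).
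\]
\end{proposition}

\begin{proof}
The components of $-\alpha(\bu_k(y)-K_\Pi y)$ are
\[
\big(D\mV_k(y)-p\varphi-DP_2(y)\big)B_i+\big(D\mV_k(y)-p\varphi\big)N_iy+D\mV_k(y)G_i(y).
\]
Hence Lemma~\ref{lem:local} applies, and $|\bu_k(y)-K_\Pi y|\le C_k\|y\|\|y\|_V$. By \eqref{eq:f},
\[
\|\dot x-A_\Pi x\|_{V^*}\le C_k\|y\|\|y\|_V\le C_k'\big(z^2+\|y\|\|x\|_V\big),\qquad|\dot z+q(y,K_\Pi y)|\le C_k\|y\|^2\|y\|_V .
\]
Moreover, $|q(y,K_\Pi y)-\beta z^2|\le\frac\beta4z^2+C\|x\|_V^2$. Let $n$ be given by Lemma~\ref{lem:stable} for $A_\Pi$ on $X$. As long as $\|y\|$ is below a threshold depending on $k$,
\[
|\dot z+\beta z^2|\le\frac\beta2z^2+c_1\|x\|_V^2,\qquad\frac{\dd}{\dd t}n(x)\le-\frac12\|x\|_V^2+C_kz^4,
\]
where $c_1$ does not depend on $k$. Put $z_\pm=z\pm(2c_1+2)n(x)$. After lowering the threshold, we get
\[
\dot z_+\le-\frac\beta4z^2-\|x\|_V^2,\qquad\dot z_-\ge-2\beta z^2+\|x\|_V^2\ge-4\beta z_-^2 .
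\]
The last step uses $z^2\le2z_-^2+Cn(x)^2$. Choose $\Lambda$ so that $z\ge\Lambda\|y\|^2$ implies $z_-\ge0$. By Gronwall's lemma, $z_-$ remains nonnegative. Therefore $0\le z\le z_+\le2z(y_0)$ and $\int(z^2+\|x\|_V^2)\dd t\le Cz(y_0)$. Consequently $n(x(t))\le n(x(0))+C_kz(y_0)^3$. So $\|y(t)\|\le C_k\|y_0\|$, the threshold is never reached, and the trajectory is global. Finally, $|\bu_k(y)|\le C_k\|y\|_V$ gives the bound on $\mJ$.
\end{proof}

\subsection{Error estimates}

\begin{theorem}\label{thm:S}
Assume {\rm(A1)--(A3)} and {\rm(S)}. For every $k\ge2$ there are $C,\delta>0$ such that, for all $y_0$ with $\|y_0\|\le\delta$ and $z(y_0)\ge\Lambda\|y_0\|^2$,
\[
|\mV(y_0)-\mV_k(y_0)|\le C\|y_0\|^{k+1}.
\]
Moreover, the trajectory generated by $\bu_k$ tends to $0$, and its cost is at most $\mV(y_0)+C\|y_0\|^{2k-1}$.
\end{theorem}

\begin{proof}
Let $s=z(y_0)\le\|y_0\|$ and $j=4k$. By Proposition~\ref{prop:loopS}, the infimum in \eqref{eq:P} can be restricted to trajectories with $\mJ\le Cs$, a class which contains those generated by $\bu_k$ and $\bu_j$. By Lemma~\ref{lem:apriori}, these trajectories tend to $0$ and satisfy $\int_0^\infty|r_j(y)|\dd t\le Cs^{(j+1)/2}\le C\|y_0\|^{2k}$. So \eqref{eq:verifk} yields
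\begin{equation}\label{eq:gap}
\mJ(y,u)=\mV_j(y_0)+\frac\alpha2\|u-\bu_j(y)\|_{L^2}^2+O(\|y_0\|^{2k}).
\end{equation}
The middle term is nonnegative and vanishes for the feedback law $\bu_j$. Hence $\mV(y_0)=\mV_j(y_0)+O(\|y_0\|^{2k})$. The first claim follows, since $\mV_j(y_0)-\mV_k(y_0)=O(\|y_0\|^{k+1})$. Next, $|\bu_k(y)-\bu_j(y)|\le C\|y\|^{k-1}\|y\|_V$. By Proposition~\ref{prop:loopS}, the middle term of \eqref{eq:gap} is at most $C\|y_0\|^{2k-2}s$ for the feedback law $\bu_k$. This proves the second claim.
\end{proof}

\begin{remark}\label{rem:poly}
Replacing each $G_i$ in $\bu_k$ by its Taylor polynomial of degree $k$ changes $\bu_k$ by $O(\|y\|^{k+1})$. The proofs of Proposition~\ref{prop:loopS} and of the cost estimate apply without change to this polynomial law.
\end{remark}

\section{The expansion in the oscillatory case}\label{sec:O}

We assume (O) in this section.

\subsection{The limit problem}

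Problem \eqref{eq:U} is posed over $a\in H^1_{\rm loc}([0,\infty);\C)$. Since $Z_a$ is monotone, $\mE(a)<\infty$ implies $\|a\|_{L^2}=1$ and $Z_a(\tau)=\int_\tau^\infty|a|^2$.

\begin{lemma}\label{lem:limit}
For each $\sigma\ge0$, we have $0<\mU(\sigma)<\infty$. The minimizers are the functions $e^{i\vartheta}a_\sigma$, $\vartheta\in\R$, for a single function $a_\sigma$ which is positive on $(0,\infty)$. The map $\sigma\mapsto(a_\sigma,Z_{a_\sigma})\in H^1(0,\infty)\times L^2(0,\infty)$ is continuous, and so is $\mU$.
\end{lemma}

\begin{proof}
A compactly supported $H^1$ function with unit $L^2$ norm has finite energy $\mE$. A sequence with bounded energy and bounded initial values has a locally uniformly convergent subsequence, along which $\mE$ is lower semicontinuous. So minimizers exist and $\mU$ is lower semicontinuous. It is positive because $Z_a(0)=1$.

If $a$ is a minimizer, so is $|a|$. For uniqueness we use convexity in $a^2$, as in \cite{BBL}. If $a_1,a_2\ge0$ are minimizers, then $a=((a_1^2+a_2^2)/2)^{1/2}$ satisfies $|a'|^2\le(|a_1'|^2+|a_2'|^2)/2$ and $Z_a=(Z_{a_1}+Z_{a_2})/2$. Strict convexity gives $Z_{a_1}=Z_{a_2}$, hence $a_1=a_2=:a_\sigma$. Compactly supported variations, under the constraint $\|a\|_{L^2}=1$, give a multiplier $\lambda_\sigma$ with
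\[
a_\sigma''=\Big(2\int_0^\tau Z_{a_\sigma}-\lambda_\sigma\Big)a_\sigma .
\]
A zero of $a_\sigma\ge0$ in $(0,\infty)$ would be a double zero and would force $a_\sigma\equiv0$. Thus any minimizer has the form $a_\sigma e^{i\vartheta(\tau)}$ on $(0,\infty)$. Its energy is $\mU(\sigma)+\frac12\int a_\sigma^2|\vartheta'|^2$, so $\vartheta$ is constant.

Take real, smooth, compactly supported $h_1,h_2$ with $h_1(0)=1$, $h_2(0)=0$ and $\int a_\sigma h_2\ne0$. As $\sigma'\to\sigma$, there are numbers $c\to0$ such that $a=a_\sigma+(\sigma'-\sigma)h_1+ch_2$ has unit norm. Then $Z_a=Z_{a_\sigma}$ outside a fixed compact set, and $\mE(a)\to\mU(\sigma)$. So $\mU$ is continuous. By compactness and uniqueness, $a_{\sigma'}\to a_\sigma$ locally uniformly. Since the energies and the $L^2$ norms converge, the convergence is strong as claimed.
\end{proof}

\subsection{Averaging}

Let $w_*=(y_*,u_*)$ maximize $q/\ell$ in $E_{\omega_*}$, with $q(w_*)=2$. By \eqref{eq:onE}, $u_*=K_\Pi y_*$ and $A_\Pi y_*=i\omega_*y_*$. Let $\chi$ be the left eigenvector of $A_\Pi$ for $i\omega_*$ with $\la\chi,y_*\ra=2$. It lies in the complexification of $V$. Every $y\in Y$ has the spectral decomposition
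\[
y=z\psi+\re(\zeta y_*)+y_-,\qquad\zeta=\zeta(y)=\la\chi,y\ra,
\]
where $y_-$ lies in the stable subspace. Put $b=(\la\chi,B_i\ra)_i\in\C^m$. Then $b\ne0$, since otherwise $i\omega_*$ would belong to the spectrum of $A_K$. Along a trajectory,
\begin{equation}\label{eq:modes}
\dot\zeta=i\omega_*\zeta+b\cdot v+\la\chi,f\ra,\qquad\|\dot y_--A_\Pi y_-\|_{V^*}\le C(|v|+\|f\|_{V^*}).
\end{equation}

\begin{lemma}\label{lem:mass}
The constant $\mu=(1/\eta)''(\omega_*)$ equals $2\alpha/|b|^2$.
\end{lemma}

\begin{proof}
Let $\omega=\omega_*+\delta$, and let $w=(y,u)\in E_\omega$ tend to $w_*$ as $\delta\to0$. First,
\[
\ell_p(w)\ge(1/\eta(\omega)-p)\,q(w)=(\mu+o(1))\delta^2,
\]
with equality if $w$ maximizes $q/\ell$. Second, $(i\omega-A_\Pi)y=Bv$ gives $i\delta\la\chi,y\ra=b\cdot v$. By \eqref{eq:onE},
\[
\ell_p(w)\ge\frac{\alpha\delta^2|\la\chi,y\ra|^2}{2|b|^2}=\Big(\frac{2\alpha}{|b|^2}+o(1)\Big)\delta^2 .
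\]
Equality holds here for $v=2i\delta\bar b/|b|^2$ and $y=(i\omega-A_\Pi)^{-1}Bv=y_*+O(\delta)$. Applying each inequality to the equality case of the other proves the claim.
\end{proof}

For $R>0$, let $\Omega_R=\{y\in Y:\ z>0,\ \|y\|\le Rz^{2/3}\}$. For $s>0$, we introduce scales of time, amplitude and cost:
\[
T_s=\Big(\frac\mu{\kappa s}\Big)^{1/3},\qquad M_s=\Big(\frac s{T_s}\Big)^{1/2}=\Big(\frac\kappa\mu\Big)^{1/6}s^{2/3},\qquad\Theta_s=\frac{\mu M_s^2}{T_s}=\kappa s^2T_s=\mu^{1/3}\kappa^{2/3}s^{5/3}.
\]
The function $\sigma(y)=|\zeta(y)|/M_{z(y)}$ is bounded on $\Omega_R$ by a constant $\sigma_R$. To a trajectory with $z(y_0)=s$ we associate the rescaled functions
\[
a(\tau)=\frac{e^{-i\omega_*t}\zeta(t)}{M_s},\qquad\hat v(\tau)=\frac{T_s}{M_s}v(t),\qquad Z(\tau)=\frac{z(t)}s,\qquad\text{where }t=T_s\tau .
\]

\begin{lemma}\label{lem:avg}
Let $\Gamma>0$. Consider a trajectory on $[0,t_1)$ with small $s=z(y_0)>0$ and
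\begin{equation}\label{eq:bounds}
\|y\|_{L^\infty(Y)}\le\Gamma s^{2/3},\qquad\|y\|_{L^2(V)}+\|u\|_{L^2}\le\Gamma s^{1/2},\qquad\|v\|_{L^2}+\|z\|_{L^2}\le\Gamma s^{5/6}.
\end{equation}
Then, for $t=T_s\tau<t_1$ and with constants depending only on $\Gamma$ and the system,
\begin{align}
&\|(y,u)-\re(\zeta w_*)\|_{L^2(V\times\R^m)}=O(s^{2/3}),\label{eq:avg0}\\
&\big\|a'-e^{-i\omega_*T_s\tau}\,b\cdot\hat v\big\|_{L^2(0,t_1/T_s)}=O(s^{1/3}),\qquad Z(\tau)=Z_a(\tau)+O(s^{1/6}),\label{eq:avg1}\\
&\int_0^t\ell(y,u)\dd t'+\mW(y(t))-\mW(y_0)=\Theta_s\Big[\int_0^\tau\Big(\frac{|b|^2}4|\hat v|^2+\frac12Z^2\Big)\dd\tau'+O(s^{1/6})\Big].\label{eq:avg2}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:f}, $\|f\|_{L^2(V^*)}\le Cs^{7/6}$. Rescaling \eqref{eq:modes} gives the first part of \eqref{eq:avg1}. By Lemma~\ref{lem:stable}, $\|y_-\|_{L^2(V)}\le Cs^{2/3}$. Let $w_c=(y_c,u_c)=\re(\zeta w_*)$. Since $y-y_c=z\psi+y_-$ and $u-u_c=K_\Pi(y-y_c)+v$, we obtain \eqref{eq:avg0}.

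The remainder in \eqref{eq:verif} is $r=r^{(3)}+O(\|y\|^3(\|y\|+|u|))$, with $r^{(3)}(y,u)=c_0(y,y,y)+\sum_iu_ic_i(y,y)$. The form $c_0$ is bounded on $Y^3$, and the $c_i$ are bounded on $Y\times V$. We replace the arguments by those of $w_c$, one at a time and beginning with $u$. In each difference, one factor is estimated by \eqref{eq:avg0}, one by $Cs^{2/3}$ in $L^\infty$, and one by $Cs^{1/2}$ in $L^2$. The form $q$ is treated in the same way, without the $L^\infty$ factor. Together with \eqref{eq:f}, this gives
\begin{equation}\label{eq:replace}
\|r(y,u)-r^{(3)}(w_c)\|_{L^1}\le Cs^{11/6},\qquad\|\dot z+q(w_c)\|_{L^1}\le Cs^{7/6}.
\end{equation}
Since $q(w_*)=2$, the function $q(w_c)-|\zeta|^2$ is a linear combination of $\zeta^2$ and $\bar\zeta^2$. The function $r^{(3)}(w_c)$ is a combination of cubic monomials in $\zeta$ and $\bar\zeta$. All these monomials $\zeta^j\bar\zeta^k$ have $j\ne k$. By \eqref{eq:modes},
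\[
\frac{\dd}{\dd t}(\zeta^j\bar\zeta^k)=i(j-k)\omega_*\zeta^j\bar\zeta^k+O\big(|\zeta|^{j+k-1}(|v|+\|f\|_{V^*})\big).
\]
With \eqref{eq:bounds}, we deduce $|\int_0^t\zeta^j\bar\zeta^k|\le Cs^{2(j+k)/3}$. Hence \eqref{eq:replace} implies
\[
\int_0^tr(y,u)\dd t'=O(s^{11/6}),\qquad z(t)=s-\int_0^t|\zeta|^2\dd t'+O(s^{7/6}).
\]
The second relation completes \eqref{eq:avg1}. The first one, \eqref{eq:verif} and Lemma~\ref{lem:mass} give \eqref{eq:avg2}.
\end{proof}

The next lemma shows that nearly optimal trajectories must follow these scales.

\begin{lemma}\label{lem:scales}
For all $R,\Gamma_0>0$ there is $\Gamma>0$ with the following property. If $y_0\in\Omega_R$ and $s=z(y_0)$ is small, every trajectory on $[0,\infty)$ with $\mJ(y,u)\le\mW(y_0)+\Gamma_0s^{5/3}$ satisfies \eqref{eq:bounds}.
\end{lemma}

\begin{proof}
We have $\|y_0\|^2+\mJ\le Cs$. Lemma~\ref{lem:apriori} gives the second bound in \eqref{eq:bounds}, as well as $y(t)\to0$ and $\|f\|_{L^1(Y)}+\|f\|_{L^2(V^*)}\le Cs$. Put $h=\|y\|_{L^\infty(Y)}$ and $H=\|v\|_{L^2}^2+\|z\|_{L^2}^2$, so that $h\le1$ and $H\le Cs$. Since $\kappa>0$, integrating \eqref{eq:verif} yields
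\begin{equation}\label{eq:H}
H\le C(s^{5/3}+hs).
\end{equation}
We have $|z|\le Cs$. By \eqref{eq:modes} and Lemma~\ref{lem:stable},
\[
|\zeta|^2\le C(s^{4/3}+s^{1/2}H^{1/2}+hs),\qquad\|y_-\|^2\le C(s^{4/3}+H).
\]
Using $H\le Cs^{1/2}H^{1/2}$ and \eqref{eq:H}, we arrive at $h^2\le C(s^{4/3}+sh^{1/2})$. Thus $h\le Cs^{2/3}$, and $H\le Cs^{5/3}$ by \eqref{eq:H}.
\end{proof}

\subsection{A sampled feedback law}

Fix $L\ge1$ and set $a_{\sigma,L}(\tau)=a_\sigma(\tau)\min(1,2-2\tau/L)$ on $[0,L]$. Let $t_0=0$. At the sampling time $t_j$, compute $s=z(y(t_j))$ and write $\zeta(y(t_j))=M_s\sigma e^{i\vartheta}$, with $\vartheta=0$ if $\sigma=0$. Then set $t_{j+1}=t_j+LT_s$ and apply
\begin{equation}\label{eq:law}
u(t_j+t)=K_\Pi y(t_j+t)+\frac{2M_s}{|b|^2T_s}\,a_{\sigma,L}'\Big(\frac t{T_s}\Big)\re\big(\bar b\,e^{i(\omega_*t+\vartheta)}\big),\qquad0\le t<LT_s .
\end{equation}

\begin{proposition}\label{prop:upper}
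For all $R,\varepsilon>0$ there are $L,\delta>0$ such that, for $y_0\in\Omega_R$ with $s=z(y_0)\le\delta$, the law \eqref{eq:law} generates a trajectory on $[0,\infty)$ which tends to $0$ and satisfies
\[
\mJ(y,u)\le\mW(y_0)+\Theta_s\big(\mU(\sigma(y_0))+\varepsilon\big).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: choice of $L$.} Let $\varepsilon\le1/4$. Denote by $\mE_L(\sigma)$ the energy of $a_{\sigma,L}$ on $[0,L]$, and let $\theta_L(\sigma)=Z_{a_{\sigma,L}}(L)$. Then $0<\theta_L(\sigma)\le Z_{a_\sigma}(L/2)$, and
\[
\|a_{\sigma,L}'\|_{L^2}\le\|a_\sigma'\|_{L^2}+\frac2L,\qquad\int_{L/2}^LZ_{a_{\sigma,L}}^2\le\frac L2Z_{a_\sigma}(L/2)^2\le2\int_{L/4}^\infty Z_{a_\sigma}^2 .
\]
By Lemma~\ref{lem:limit}, the last integral tends to $0$ as $L\to\infty$, uniformly for $\sigma\le\sigma_R$. We fix $L$ such that $\mE_L\le\mU+\varepsilon$ and $\theta_L\le\varepsilon$ on $[0,\sigma_R]$. By continuity, $\theta_L$ has a positive minimum on this interval.

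\emph{Step 2: bounds on the first sampling interval.} On $[0,LT_s)$, we have $\|v\|_{L^2}\le Cs^{5/6}$ and $\|v\|_{L^1}\le Cs^{2/3}$. The semigroup $e^{tA_\Pi}$ is bounded. By Duhamel's formula, there is $c_2\ge R$ with
\[
\|y(t)\|\le c_2s^{2/3}+C\|f\|_{L^1(0,t;Y)}.
\]
As long as $\|y\|\le2c_2s^{2/3}$, the accumulated cost is $O(s)$, and Lemma~\ref{lem:apriori} gives $\|f\|_{L^1(Y)}=O(s)$. For small $s$, the value $2c_2s^{2/3}$ is therefore never reached. By Lemma~\ref{lem:local}, the trajectory exists on $[0,LT_s]$. Since $|z|\le s+\|f\|_{L^1(Y)}\le Cs$, the bounds \eqref{eq:bounds} hold there.

\emph{Step 3: the first interval in the limit.} Let $\sigma=\sigma(y_0)$. By \eqref{eq:law},
\begin{align*}
e^{-i\omega_*T_s\tau}\,b\cdot\hat v&=a_{\sigma,L}'\Big(e^{i\vartheta}+\frac{b\cdot b}{|b|^2}e^{-i\vartheta-2i\omega_*T_s\tau}\Big),\\
\frac{|b|^2}4|\hat v|^2&=\frac{|a_{\sigma,L}'|^2}2\Big(1+\re\Big(\frac{b\cdot b}{|b|^2}e^{-2i\vartheta-2i\omega_*T_s\tau}\Big)\Big).
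\end{align*}
The functions $a'_{\sigma,L}$, $\sigma\le\sigma_R$, form a compact subset of $L^2(0,L)$. By the Riemann--Lebesgue lemma, the primitives of the oscillating terms tend to $0$ as $s\to0$, uniformly in $\tau$, $\sigma$ and $\vartheta$. Lemma~\ref{lem:avg} then gives $a=e^{i\vartheta}a_{\sigma,L}+o(1)$ and $Z=Z_{a_{\sigma,L}}+o(1)$ on $[0,L]$. In particular, $\zeta(t_1)=o(s^{2/3})$. By Lemma~\ref{lem:stable}, $\|y_-(t_1)\|=O(s^{5/6})$. So, uniformly for $y_0\in\Omega_R$,
\begin{gather*}
z(t_1)=s(\theta_L(\sigma)+o(1)),\qquad\|y(t_1)\|=o(s^{2/3}),\\
\int_0^{t_1}\ell(y,u)\dd t+\mW(y(t_1))-\mW(y_0)=\Theta_s(\mE_L(\sigma)+o(1)).
\end{gather*}

\emph{Step 4: iteration.} If $\delta$ is small, Steps 1 and 3 show that $y(t_1)\in\Omega_R$ and $z(t_1)\le2\varepsilon s$, and that the last expression is at most $\Theta_s(\mU(\sigma)+2\varepsilon)$. The argument can thus be repeated on every interval. We have $t_j\to\infty$ and $\mW(y(t_j))\to0$. Summing, we obtain
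\[
\mJ(y,u)\le\mW(y_0)+\Theta_s\Big(\mU(\sigma)+2\varepsilon+\big(1+\max_{[0,\sigma_R]}\mU\big)\sum_{j\ge1}(2\varepsilon)^{5j/3}\Big).
\]
This is the claim, with $\varepsilon$ multiplied by a constant depending only on $R$ and the system. The trajectory tends to $0$ by Lemma~\ref{lem:apriori}.
\end{proof}

\subsection{Expansion of the value function and of the optimal trajectories}

\begin{theorem}\label{thm:O}
Assume {\rm(A1)--(A3)} and {\rm(O)}, and let $R>0$.
\begin{enumerate}
\item[\rm(i)] Uniformly for $y_0\in\Omega_R$, as $s=z(y_0)\downarrow0$,
\[
\mV(y_0)=ps+\frac12\la\Pi y_0,y_0\ra+\mu^{1/3}\kappa^{2/3}s^{5/3}\,\mU(\sigma(y_0))+o(s^{5/3}).
\]
\item[\rm(ii)] Let $y_0^n\in\Omega_R$ with $s_n=z(y_0^n)\to0$, and let $(y^n,u^n)$ be trajectories from $y_0^n$ with cost $\mV(y_0^n)+o(s_n^{5/3})$. There are phases $\vartheta_n$ such that
\[
\Big\|(y^n,u^n)-M_{s_n}\,a_{\sigma(y_0^n)}\Big(\frac t{T_{s_n}}\Big)\re\big(e^{i(\omega_*t+\vartheta_n)}w_*\big)\Big\|_{L^2(0,\infty;V\times\R^m)}=o(s_n^{1/2}).
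\]
The norm of $(y^n,u^n)$ itself is of exact order $s_n^{1/2}$.
\item[\rm(iii)] For each $\varepsilon>0$ there are $L,\delta>0$ such that the cost of the law \eqref{eq:law} is at most $\mV(y_0)+\varepsilon z(y_0)^{5/3}$ for all $y_0\in\Omega_R$ with $z(y_0)\le\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take sequences as in (ii). Such trajectories exist for large $n$, since $\mV(y_0^n)$ is finite by Proposition~\ref{prop:upper}. It suffices to prove (i) and (ii) along a subsequence of any given subsequence. So we may assume $\sigma(y_0^n)\to\sigma$. Let
\[
I_n=\Theta_{s_n}^{-1}\big(\mJ(y^n,u^n)-\mW(y_0^n)\big).
\]
By Proposition~\ref{prop:upper} and the continuity of $\mU$, $\limsup I_n\le\mU(\sigma)$.

\emph{Step 1: compactness.} Lemmas~\ref{lem:scales} and~\ref{lem:avg} apply on $[0,\infty)$. Denote the rescaled functions by $a^n$, $\hat v^n$, $Z^n$, and put $\omega_n=\omega_*T_{s_n}\to\infty$. The sequence $\hat v^n$ is bounded in $L^2(0,\infty)$. After extraction, $e^{-i\omega_n\tau}\hat v^n$ converges weakly in $L^2(0,\infty;\C^m)$ to some $k$. By \eqref{eq:avg1}, we can also assume that $a^n\to a$ and $Z^n\to Z_a$ locally uniformly, where $|a(0)|=\sigma$ and $a'=b\cdot k$.

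\emph{Step 2: lower bound.} Let $k^n=2\re(e^{i\omega_n\tau}k)$. Since $\hat v^n$ is real, $\int\hat v^n\cdot k^n\to2\|k\|_{L^2}^2$. By the Riemann--Lebesgue lemma, $\|k^n\|_{L^2}^2\to2\|k\|_{L^2}^2$. From $|\hat v^n|^2\ge2\hat v^n\cdot k^n-|k^n|^2$ we get
\[
\liminf\frac{|b|^2}4\|\hat v^n\|_{L^2}^2\ge\frac{|b|^2}2\|k\|_{L^2}^2\ge\frac12\|a'\|_{L^2}^2 .
\]
We let $t\to\infty$ in \eqref{eq:avg2} and apply Fatou's lemma to $(Z^n)^2$. This gives $\liminf I_n\ge\mE(a)\ge\mU(\sigma)$. Hence $I_n\to\mU(\sigma)$, which proves (i). Claim (iii) follows from (i) and Proposition~\ref{prop:upper}.

\emph{Step 3: the envelope.} We have shown that $\mE(a)=\mU(\sigma)$. By Lemma~\ref{lem:limit}, $a=e^{i\vartheta}a_\sigma$. Since $Z^n(\tau)\to0$ as $\tau\to\infty$, \eqref{eq:avg1} gives $\|a^n\|_{L^2}\to1=\|a\|_{L^2}$. So $a^n\to a$ strongly in $L^2(0,\infty)$. Also $a_{\sigma(y_0^n)}\to a_\sigma$ in $L^2$. The estimate in (ii) now follows from \eqref{eq:avg0} and $M_s^2T_s=s$. The last assertion of (ii) follows from \eqref{eq:bounds} and $\mJ(y^n,u^n)/s_n\to p$.
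\end{proof}

\section{Stabilization of a bilinear heat equation}\label{sec:heat}

Let $Y=L^2(0,\pi)$ with the measure $\mathrm d\xi/\pi$, let $V=H^1(0,\pi)$, and let $e_k=\sqrt2\cos k\xi$. Consider
\[
\partial_t\rho=\partial_\xi^2\rho+u(t)\,c(\xi)\rho,\qquad\partial_\xi\rho(t,0)=\partial_\xi\rho(t,\pi)=0,\qquad c=e_1+e_2,
\]
with the target $\rho\equiv1$ and the weight $\alpha=1/8$. The deviation $y=\rho-1$ solves $\dot y=Ay+(Ny+B)u$, where $A$ is the Neumann Laplacian, $N$ is the multiplication by $c$, and $B=c$. This system has the form studied in \cite{BKP}, but its linearization is not stabilizable. Assumptions (A1)--(A3) hold with $K=0$ and $\varphi\equiv-1$. The coordinate $z$ is the deficit of mass, and $q(y,u)=u\la c,y\ra$.

The space $E_\omega^X$ is spanned by $u=1$, $y=e_1/(1+i\omega)+e_2/(4+i\omega)$. Therefore
\[
\frac1{\eta_X(\omega)}=\frac{\frac18+\frac1{1+\omega^2}+\frac1{16+\omega^2}}{2\big(\frac1{1+\omega^2}+\frac4{16+\omega^2}\big)}=\frac{37}{80}+\frac{(\omega^2-2)^2}{80(\omega^2+4)} .
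\]
Adding $(z\varphi,0)$ to an element of $E_0^X$ leaves $q$ unchanged and increases $\ell$ by $|z|^2/2$. So $\eta(0)=\eta_X(0)$, and (O) holds with
\[
\omega_*=\sqrt2,\qquad p=\frac{37}{80},\qquad\mu=\frac1{30},\qquad\psi=\varphi,\qquad\kappa=1,\qquad|u_*|^2=\frac{18}5 .
\]
For the constant initial state $\rho_0\equiv1-s$, Theorem~\ref{thm:O} gives
\[
\mV=\frac{37}{80}\,s+30^{-1/3}\,\mU(0)\,s^{5/3}+o(s^{5/3})\qquad\text{as }s\downarrow0 .
\]
Optimal controls exist for small $s$ by \cite[Section 2.1]{BKP}. Up to $o(s^{1/2})$ in $L^2(0,\infty)$, they have the form
\[
u(t)=\sqrt{18/5}\;30^{1/6}s^{2/3}\,a_0\big((30s)^{1/3}t\big)\cos(\sqrt2\,t+\vartheta).
\]
They oscillate although $A$ and $N$ are self-adjoint.

For an example of (S), keep $A$ and $B$, and take $N=I$ and any $\alpha>0$. For both choices $\varphi\equiv\pm1$, we have $q(y,u)=-uz$. Thus $\eta(\omega)=0$ for $\omega\ne0$, while $\eta(0)=(\alpha+17/16)^{-1/2}$. Theorem~\ref{thm:S} gives expansions of all orders on both sides of the hyperplane, beginning with $(\alpha+17/16)^{1/2}|z|$.

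\section{Conclusions}

For one uncontrollable zero eigenvalue, the form of the expansion of the value function depends on the frequency at which the quadratic terms move the lost mode most cheaply. Under (S), generalized Lyapunov equations still give expansions and feedback laws of all orders, on one side of the origin. Under (O), they are replaced by the limit problem \eqref{eq:U} and the exponent $5/3$. We have not treated ties or degenerate maxima of $\eta$, initial states between the hyperplane $z=0$ and the regions of Theorems~\ref{thm:S} and~\ref{thm:O}, or the convergence of the series in case (S). Systems with several critical modes, or with an uncontrollable imaginary pair, are also left for future work.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:apriori}]
As long as $\|y\|\le\delta_0$, (A1), \eqref{eq:f} and Young's inequality give
\[
\frac{\dd}{\dd t}\|y\|^2+\nu\|y\|_V^2\le C\ell(y,u).
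\]
For small $\varepsilon$, the value $\delta_0$ is thus never reached, and the bounds on $y$ follow. Those on $f$ follow from \eqref{eq:f}. If $t_1=\infty$, then $\|y(t)\|^2\le\|y(t')\|^2+C\int_{t'}^\infty\ell$ for $t\ge t'$. The right-hand side tends to $0$ along a sequence $t'\to\infty$, because $y\in L^2(0,\infty;Y)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Let $P=\int_0^\infty(e^{t\tilde A}Q)^*e^{t\tilde A}Q\dd t$. By (A1), $\|w\|_V^2\le C(\|\tilde A^*w\|+\|w\|)\|w\|$ on $\mD(A^*)$. By analyticity, $\|(e^{t\tilde A}Q)^*\|_{\mL(Y,V)}\le Ct^{-1/2}e^{-ct}$, so $P\in\mL(Y,V)$. The identity $2\la\tilde Ax,Px\ra=-\|Qx\|^2$ thus extends from $\mD(A)$ to $V$. Hence
\[
\frac{\dd}{\dd t}\la Px,x\ra\le-\frac12\|x\|^2+C\|h\|_{V^*}^2,\qquad\frac{\dd}{\dd t}\|x\|^2\le-\nu\|x\|_V^2+C\|x\|^2+C\|h\|_{V^*}^2 .
\]
Take $n(x)=\nu^{-1}(\|x\|^2+2C\la Px,x\ra)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
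We have $\dot y=Ay+h$ with $h=Bu+f(y,u)\in L^1(0,t;Y)$. Approximate $y_0$ in $Y$ by elements of $\mD(A)$, and $h$ in $L^1(0,t;Y)$ by $C^1$ functions. The corresponding solutions of the linear equation are classical and satisfy the integrated chain rule. By the energy inequality, they converge to $y$ in $C([0,t];Y)\cap L^2(0,t;V)$. The time integral of an admissible polynomial is continuous for this convergence, so we can pass to the limit.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
We argue as in \cite[Section 5]{BKP}. On the ball of small radius $\delta$ in $W(0,1)$, the map $y\mapsto\tilde\bu(y)\in L^2(0,1)$ is Lipschitz continuous with constant $C\delta$. For $\|y_1\|,\|y_2\|\le C\delta$,
\[
\|f(y_2,u_2)-f(y_1,u_1)\|_{V^*}\le C(\delta+|u_2|)\|y_2-y_1\|+C\delta|u_2-u_1| .
\]
Hence $y\mapsto B\tilde\bu(y)+f(y,\bu(y)+v)\in L^2(0,1;V^*)$ vanishes at $0$ and has Lipschitz constant $C(\delta+\varepsilon)$. The solution of $\dot y=(A+B\tilde K)y+h$ depends boundedly in $W(0,1)$ on $(y_0,h)\in Y\times L^2(0,1;V^*)$. The contraction principle gives the claim.
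\end{proof}

\end{document}
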